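# Sharpening the Characterisation of TeamQueue Combination: Infinite Languages, Fewest Postulates, Largest Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Booth and Chandler extended the Harper Identity to iterated belief change by means of TeamQueue combination. They characterised this method for two total preorders on a finite set, and later for finitely many. We strengthen their characterisation in two ways.

First, we remove finiteness. The TeamQueue outcomes turn out to be the pointwise minima of the inputs, once these are placed on a common ordered scale, and we characterise such minima for arbitrary sets and arbitrarily many inputs. This has a consequence for consistent belief states in any propositional language, given the AGM revision postulates and the first two Darwiche–Pearl postulates. The Harper Identity and Booth and Chandler's two bounds hold along all histories iff rankings can be assigned to histories so that every contraction obeys $\kappa_{h\div A}=\min(\kappa_h,\kappa_{h*\neg A})$.

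Second, we determine which postulates are needed. Within a family generalising the original postulates, we identify the least sufficient set on every domain that has finitely many inputs and is closed under restriction. For $n$ inputs that agree within each of $k\ge2$ blocks, a universal axiomatisation needs exactly $\min(n+1,k)$ variables. We also find the largest domain on which unanimity suffices and, for two inputs on a finite set, the largest on which the two bounds suffice. With an unbounded number of inputs, deciding whether the bounds suffice is coNP-complete.

## 1 Introduction

In the AGM theory of belief change [Alchourrón *et al.*, 1985], contraction can be defined from revision by the Harper Identity [Harper, 1976]. The identity fixes only the beliefs held immediately after a contraction. It therefore does not transfer principles of iterated revision, such as those of Darwiche and Pearl [1997], to iterated contraction.

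Booth and Chandler [2016; 2019] filled this gap by merging two plausibility orderings with a *TeamQueue* combinator. Their main theorem characterises these combinators by three postulates, each concerning three worlds. They also showed that, when one ordering is a Darwiche–Pearl revision of the other, two natural bounds on the output suffice, and that these reduce to unanimity about pairs of worlds. The most general characterisation that we know of is due to Chandler and Booth [2025a]. It covers $n$ orderings of a finite set, uses a postulate about $n+1$ worlds, and underlies their accounts of parallel contraction and revision [2025a; 2025b].

This work leaves two questions. The first concerns finiteness. The construction repeatedly removes the most plausible remaining worlds, and in an infinite language there may be none to remove. The second concerns the postulates. One condition is known under which the list can be shortened, but not whether that condition is necessary, or what happens on other domains.

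We answer both, with the help of two borrowed ideas. Taking a minimum of ranks is familiar from ranking-theoretic contraction [Spohn, 2012], and the minimum of the absolute ranks $1,2,3,\dots$ gives one particular TeamQueue aggregator, MinRank [Chandler and Booth, 2025a]. Our contribution is the converse, for all outcomes, together with its extension to infinite sets and whole histories. The *circuits* that we use adapt the rooted circuits of antimatroids [Korte and Lovász, 1984; see also Yoshikawa *et al.*, 2017]. That theory concerns orderings without ties, whereas ties are what separate Booth and Chandler's three postulates.

After fixing notation (Section 2), we prove the characterisation without finiteness assumptions (Section 3). We then find the least axiomatisation on each domain closed under restriction, and show that the two bounds do not suffice for parallel contraction (Section 4). Next we locate the largest domains for the shorter axiomatisations (Section 5). We return to belief states to obtain an exact form of the Harper Identity (Section 6), and close with open questions. All proofs are in the appendix.

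## 2 Preliminaries

Let $L$ be a classical propositional language on any set of atoms, and $L^+$ the set of its consistent sentences. Each belief state $\Psi$ has a deductively closed belief set $[\Psi]$, which we assume to be consistent. Accordingly, we revise only by consistent sentences and contract only by non-tautologies. Revision is assumed to satisfy the eight AGM postulates, in the form given by Booth and Chandler [2016].

For given $\Psi$ and $A$, write
$$K_0(B)=[(\Psi\div A)*B],\qquad K_1(B)=[\Psi*B],\qquad K_2(B)=[(\Psi*\neg A)*B].$$
Each of the following principles *holds at* $\Psi$ if it holds for all permitted $A$ and $B$.

- **(HI)** $[\Psi\div A]=[\Psi]\cap[\Psi*\neg A]$
- **(LB)** $K_1(B)\cap K_2(B)\subseteq K_0(B)$
- **(UB)** $K_0(B)\subseteq K_1(B)\cup K_2(B)$
- **(TRI)** $K_0(B)$ is one of $K_1(B)$, $K_2(B)$ and $K_1(B)\cap K_2(B)$
- **(DP)** If $B\models A$ or $B\models\neg A$, then $K_2(B)=K_1(B)$

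DP combines the first two Darwiche–Pearl postulates.

A *profile* $P=\langle\preceq_i\rangle_{i\in I}$ is a non-empty family of total preorders (*tpos*), called its *inputs*, on a non-empty set $X$ of *alternatives*. These may be worlds or sentences. The symbol $\preceq$ denotes a candidate output tpo, with strict part $\prec$ and symmetric part $\sim$. Lower means more plausible. A map $t$ from $X$ into a *chain* (a linearly ordered set) *represents* $\preceq$ if $x\preceq y$ is equivalent to $t(x)\le t(y)$.

Suppose that $X$ and $I$ are finite. List the ranks of $\preceq$ from the lowest as $\langle T_1,\dots,T_m\rangle$, and put $R_k=T_k\cup\dots\cup T_m$. Then $\preceq$ is a *TeamQueue outcome* of $P$ if there are non-empty sets $a(k)\subseteq I$ such that
$$T_k=\bigcup_{i\in a(k)}\min(\preceq_i,R_k)\qquad(1\le k\le m).$$
A TeamQueue combinator is any function that selects such an outcome for each profile. We can therefore work with one profile at a time.

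Call $\preceq$ *basic* if each input has minimal elements and $\min(\preceq,X)=\bigcup_i\min(\preceq_i,X)$. This is the semantic form of HI. It was built into the 2016 definition, but we follow the 2025 one in keeping it separate.

The relevant semantic postulates are these, the last being for two inputs.

- **(SPU)** If $x\prec_i y$ for all $i$, then $x\prec y$
- **(WPU)** If $x\preceq_i y$ for all $i$, then $x\preceq y$
- **(SPU+)** If $x_i\prec_i y$ for all $i$, then $x_i\prec y$ for some $i$
- **(WPU+)** If $x_i\preceq_i y$ for all $i$, then $x_i\preceq y$ for some $i$
- **(NO)** If $i\ne j$, $x\prec_i y$ and $z\preceq_j y$, then $x\prec y$ or $z\preceq y$

We call the first pair *unanimity*. We call the second pair *the bounds*, since on worlds it expresses LB and UB. A set of postulates *suffices at* $P$ if every tpo satisfying it is a TeamQueue outcome of $P$.

For two inputs on a finite set and basic outputs, Booth and Chandler [2016, Theorem 1] prove that the bounds and NO characterise the TeamQueue outcomes. Their Propositions 5 and 6 show that unanimity suffices when the inputs are *$S$-variants*, meaning that they agree within some $S\subseteq X$ and within its complement. Chandler and Booth [2025a, Theorem 3 and Proposition 2] extend the characterisation to $n$ inputs on a finite set. Their condition is that, whenever $x_i\preceq_i y$ for all $i$, some $j$ has $x_j\preceq y$, strictly so if $x_j\prec_j y$.

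## 3 TeamQueue Combination without Finiteness

We first restate Chandler and Booth's condition in terms of a single alternative.

**Definition 1.** An input $i$ is a *weak sponsor* of $y$ if $y\preceq x$ implies $y\preceq_i x$ for all $x$. It is a *strict sponsor* of $y$ if $y\prec x$ implies $y\prec_i x$ for all $x$. It is a *sponsor* of $y$ if it is both.

SPU+ says precisely that each alternative has a weak sponsor, and WPU+ that each has a strict one. TeamQueue combination requires one input to play both roles.

**Proposition 1** (after Chandler and Booth [2025a]). *For finite $X$ and $I$, a tpo is a TeamQueue outcome iff every alternative has a sponsor.*

Sponsorship can be broken into finite pieces.

**Definition 2.** A *claim* is a triple $(y,U,V)$, where $U$ and $V$ are disjoint finite subsets of $X\setminus\{y\}$. Its *root* is $y$ and its *type* is $(|U|,|V|)$. A tpo *upholds* the claim if it places $y$ weakly below every member of $U$ and strictly below every member of $V$.

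Each type with $p+q\ge1$ gives a postulate:

- **(N$_{p,q}$)** Every claim of type $(p,q)$ upheld by $\preceq$ is upheld by some input

Here N$_{1,0}$ is SPU and N$_{0,1}$ is WPU. For two inputs, and given unanimity, N$_{2,0}$, N$_{0,2}$ and N$_{1,1}$ amount to SPU+, WPU+ and NO respectively.

**Theorem 1.** *For arbitrary $X$ and $I$, the following are equivalent:*

*(a) There are a chain $C$ and maps $t_i:X\to C$ representing the inputs, such that $t(x)=\min_i t_i(x)$ exists for every $x$ and $t$ represents $\preceq$.*

*(b) Every alternative has a sponsor.*

*If $|I|=n$ is finite, they are also equivalent to:*

*(c) N$_{p,q}$ holds whenever $1\le p+q\le n$.*

*If $\preceq$ is basic, the maps in (a) can be chosen to have the same least value.*

One may read $t_i(x)$ as the time at which queue $i$ would serve $x$, so that $x$ leaves at the earliest of its times. From now on, a *TeamQueue outcome* is any tpo satisfying (a). By Proposition 1, this agrees with the original definition in the finite case. In general, the stepwise construction is unavailable even if transfinitely many steps are allowed.

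**Example 1.** Take atoms $p_1,p_2,\dots$. Give the valuation making every atom false rank $0$, and any other valuation rank $1/k$, where $p_k$ is its first true atom. If a sentence is false at the valuation of rank $0$, its models have only finitely many ranks. So every consistent sentence has minimal models, and the ranking defines an AGM revision. Yet once the lowest valuation is removed, no minimal one remains.

Restricting attention to basic outputs simply removes the lowest rank from consideration.

**Proposition 2.** *Let $\preceq$ be basic, with lowest rank $M\ne X$. Deleting $M$ from the profile and from $\preceq$ affects neither whether $\preceq$ is a TeamQueue outcome nor whether it satisfies any given N$_{p,q}$.*

## 4 Postulates: How Few Will Do?

A *domain* is a class of profiles with the same finite number $n$ of inputs, on possibly different sets. It is *hereditary* if it is closed under restriction to finite non-empty sets of alternatives.

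**Definition 3.** A claim $(y,U,V)$ is *weakened at* $x\in U$ by deleting $x$, and at $x\in V$ by moving $x$ into $U$. A *circuit* of $P$ is a claim that no input upholds, although each of its weakenings is upheld by some input.

**Example 2.** Let the inputs be $\langle\{x\},\{y\},\{z\}\rangle$ and $\langle\{y,z\},\{x\}\rangle$. Then $(y,\{x\},\{z\})$ is a circuit of type $(1,1)$. The output $\langle\{x,y\},\{z\}\rangle$ upholds it. For this output, the first input is a strict sponsor of $y$ and the second a weak sponsor, but neither is a sponsor.

Circuits determine which of our postulates are needed. They also limit what other postulates could achieve. By a *universal postulate in $m$ variables* we mean a sentence $\forall x_1\dots\forall x_m\,\varphi$, with $\varphi$ quantifier-free in $=,\preceq,\preceq_1,\dots,\preceq_n$. Thus N$_{p,q}$ is a universal postulate in $p+q+1$ variables.

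**Theorem 2.** *Let $\mathcal D$ be a hereditary domain.*

*(a) A set of postulates of the form N$_{p,q}$ characterises the TeamQueue outcomes on $\mathcal D$ iff it includes N$_{p,q}$ for every type $(p,q)$ of a circuit of a profile in $\mathcal D$.*

*(b) If there is such a circuit of type $(p,q)$, then no set of universal postulates in at most $p+q$ variables characterises them on $\mathcal D$.*

For $k\ge2$, let $\mathcal D(n,k)$ consist of the profiles with $n$ inputs whose alternatives can be split into at most $k$ blocks, within each of which all inputs agree. Let $\mathcal D(n,\infty)$ contain all profiles with $n$ inputs. These domains are hereditary.

**Corollary 1.** *The postulates N$_{p,q}$ needed on $\mathcal D(n,k)$ are exactly those with $1\le p+q\le\min(n,k-1)$. The least number of variables in a universal axiomatisation is $\min(n+1,k)$.*

The earlier characterisations correspond to $\mathcal D(2,\infty)$, $\mathcal D(2,2)$ and $\mathcal D(n,\infty)$. Corollary 1 supplies the intermediate cases and matching lower bounds. In particular, unanimity suffices for any finite number of $S$-variants with a common $S$. No N$_{p,q}$ in the list becomes dispensable for basic outputs: add a new common lowest alternative and apply Proposition 2.

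One might hope for a similar simplification in parallel contraction, where the inputs are the results of contracting one prior tpo by $A_1,\dots,A_n$. Call a result of contraction by $A$ *admissible* if it respects HI and the postulates of Chopra *et al.* [2008]. This means that:

- its lowest rank is the prior lowest rank together with the minimal $\neg A$-worlds;
- it preserves the order among $A$-worlds and the order among $\neg A$-worlds;
- it preserves each weak or strict preference for a $\neg A$-world over an $A$-world.

**Proposition 3.** *Let $p+q=n\ge2$, and take a finite language with at least $n+3$ worlds. There is a profile of $n$ admissible contractions of one prior tpo at which some basic tpo violates N$_{p,q}$ and no other postulate of the family.*

Taking $p,q\ge1$, we see that the bounds fail to suffice for parallel contraction, already for two sentences.

## 5 The Largest Domains

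We now drop heredity and ask at which individual profiles the shorter lists suffice. For basic outputs, the criteria below should be applied after deleting the inputs' minimal elements, as in Proposition 2.

Call input $i$ a *champion* of $y$ if, for all $j$ and $x$, $y\preceq_j x$ implies $y\preceq_i x$ and $y\prec_j x$ implies $y\prec_i x$. Unlike sponsorship, this depends on the profile alone.

**Theorem 3.** *For arbitrary $X$ and $I$, unanimity suffices at $P$ iff every alternative has a champion. For two inputs, this holds iff they are $S$-variants for some $S$.*

So Booth and Chandler's domain is the largest possible for unanimity. It is not the largest for the bounds.

**Theorem 4.** *Let $X$ be finite.*

*(a) For two inputs, the bounds fail to suffice at $P$ iff there are $i\ne j$ and $y\in X$ such that*

1. *some $z$ has $y\sim_i z$ and $y\prec_j z$;*
2. *some $x$ has $y\preceq_i x$ and $x\prec_j y$;*
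3. *no $w$ has $y\prec_i w$ and $y\sim_j w$.*

*(b) Given an explicitly listed finite profile, with any number of inputs, deciding whether the bounds suffice at it is coNP-complete.*

Part (a) says exactly when NO is redundant. By (b), no polynomial-time criterion does the corresponding job for arbitrarily many inputs, unless $\mathrm P=\mathrm{NP}$. In contrast, the criterion of Theorem 3 can be checked in polynomial time.

## 6 Iterated Contraction via an Exact Harper Identity

In an infinite language, LB and UB constrain only definable sets of worlds. We therefore take sentences as our alternatives. For $B,D\in L^+$, put $B\preceq_\Psi D$ iff $\neg B\notin[\Psi*(B\vee D)]$. The following consequences of the AGM postulates are standard [Grove, 1988].

- **(G1)** $\preceq_\Psi$ is a tpo on $L^+$, and $B\models D$ implies $D\preceq_\Psi B$
- **(G2)** If $B\preceq_\Psi D$, then $B\vee D\sim_\Psi B$
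- **(G3)** If $B\models E$, then $\neg B\in[\Psi*E]$ iff $E\prec_\Psi B$

A *ranking for* $\Psi$ is a map $\kappa$ representing $\preceq_\Psi$ in a chain with least element $0$, such that $\kappa(\top)=0$. Inconsistent sentences receive a value $\infty$ above the chain. By G3, for $B\in L^+$,
$$D\in[\Psi*B]\quad\text{iff}\quad\kappa(B)<\kappa(B\wedge\neg D).\tag{1}$$

Fix an initial state. A *history* $h$ is a finite sequence of permitted instructions $*B$ and $\div A$, and $\Psi_h$ is the state to which it leads. Theorem 1 provides a scale for one contraction at a time. These scales can be fitted together, so that one ranking serves for all contractions from a given history and each result is the starting point for the next change.

**Theorem 5.** *For any propositional language, under the assumptions of Section 2, the following are equivalent:*

*(a) There are a single chain $C$ and, for each history $h$, a $C$-valued ranking $\kappa_h$ for $\Psi_h$, such that for all $h$ and all non-tautologous $A$,*
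$$\kappa_{h\div A}=\min(\kappa_h,\kappa_{h*\neg A}).$$

*(b) HI and TRI hold at every $\Psi_h$.*

*If DP holds at every $\Psi_h$, they are also equivalent to:*

*(c) HI, LB and UB hold at every $\Psi_h$.*

*If $L$ is countable, $C$ can be taken to be the non-negative rationals.*

To see why (a) is a Harper Identity, let $[h]_c=\{D:\kappa_h(\neg D)>c\}$ be the set of beliefs held more firmly than $c$. Then $[h]_0=[\Psi_h]$, and the equation says that
$$[h\div A]_c=[h]_c\cap[h*\neg A]_c\qquad\text{for every }c\in C.$$
Booth and Chandler showed that intersecting *conditional* beliefs leads to triviality. Theorem 5 shows that their replacement amounts to intersecting beliefs at every degree of firmness, on a suitable scale. No arithmetical rule for revision is imposed.

Neither the use of histories nor the departure from ordinal ranks can be avoided, even in a finite language.

**Proposition 4.** *With two atoms, there are operators satisfying HI, TRI and DP, and an initial state, for which no representation as in Theorem 5(a) has $C$ well-ordered, and none has $\kappa_h$ depending only on $\Psi_h$.*

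## 7 Conclusions

TeamQueue combination is the taking of a minimum on a common scale. So understood, its characterisation needs no finiteness assumption, and it yields an identity that holds along entire histories. On hereditary domains, circuits determine which postulates are needed. At individual profiles, the sufficiency of unanimity has a simple test, while that of the bounds is coNP-complete in general.

Two questions remain open here. One is the complexity of deciding whether the postulates N$_{p,q}$ with $p+q\le2$ suffice at a given finite profile. The other is which outcome, if any, should count as the *synchronous* one when the inputs are not well-founded.

## Appendix

The axiom of choice is used freely. Statements are recalled in abbreviated form.

**Proposition 1.** *In the finite case, the stepwise construction yields exactly the tpos in which every alternative has a sponsor.*

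**Proof:** Let $y\in T_k$. Input $i$ is a weak sponsor of $y$ iff $y\in\min(\preceq_i,R_k)$. Given this, it is a strict sponsor iff $\min(\preceq_i,R_k)\subseteq T_k$. Hence, in a TeamQueue outcome, $y$ has a sponsor in $a(k)$. Conversely, if all alternatives have sponsors, let $a(k)$ be the set of sponsors of members of $T_k$. ∎

**Theorem 1.** *Representation by a minimum (a) is equivalent to sponsorship (b) and, for $n$ inputs, to the N$_{p,q}$ with $p+q\le n$ (c). For basic outputs, the maps can share their least value.*

**Proof:** *From (a) to (b).* Given $y$, choose $i$ with $t_i(y)=t(y)$. If $y\preceq x$, then $t_i(y)=t(y)\le t(x)\le t_i(x)$, and the first inequality is strict if $y\prec x$. So $i$ sponsors $y$.

*From (b) to (a).* Put
$$D(x)=\{w:w\preceq x\},\qquad D_i(x)=\bigcup_{z\preceq_i x}D(z).$$
These sets are downward closed under $\preceq$, so they are linearly ordered by inclusion. Call $x$ *$i$-fresh* if $D_i(z)\ne D_i(x)$ for all $z\prec_i x$.

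Order $I$ linearly, and write $[x]_i$ for the $\sim_i$-class of $x$. Let $E$ be the chain consisting of a least element $0$ followed by the pairs $(i,[x]_i)$, ordered first by $i$ and then by $\preceq_i$. Let $C$ be the lexicographic product of the chain of downward closed sets with $E$. Define
$$t_i(x)=\begin{cases}(D_i(x),0)&\text{if $x$ is $i$-fresh,}\\ (D_i(x),(i,[x]_i))&\text{otherwise.}\end{cases}$$

The value $t_i(x)$ depends only on $[x]_i$. Suppose $x\prec_i y$, so that $D_i(x)\subseteq D_i(y)$. If the inclusion is proper, then $t_i(x)<t_i(y)$. If not, then $y$ is not $i$-fresh, and its second coordinate exceeds both $0$ and $(i,[x]_i)$. Again $t_i(x)<t_i(y)$. So $t_i$ represents $\preceq_i$.

Since $D(x)\subseteq D_i(x)$, we have $t_i(x)\ge(D(x),0)$ for all $i$. Now let $i$ sponsor $x$. Then $z\preceq_i x$ implies $z\preceq x$, so $D_i(x)=D(x)$. Also, $z'\prec_i x$ implies $z'\prec x$, so $x\notin D_i(z)$ whenever $z\prec_i x$. Thus $x$ is $i$-fresh. It follows that $\min_i t_i(x)=(D(x),0)$, and this map represents $\preceq$.

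If $\preceq$ is basic with lowest rank $M$, then every $x\in\min(\preceq_i,X)$ is $i$-fresh and has $D_i(x)=M$. So each $t_i$ has least value $(M,0)$.

*From (b) to (c).* A sponsor of $y$ upholds every claim with root $y$ that $\preceq$ upholds. So (b) implies every N$_{p,q}$.

*From (c) to (b).* Suppose that $y$ has no sponsor. For each $i$ choose $x_i$ such that either $y\preceq x_i$ and $x_i\prec_i y$, or $y\prec x_i$ and $x_i\preceq_i y$. Let $V=\{x_i:y\prec x_i\}$ and $U=\{x_i:y\sim x_i\}$. Then $1\le|U|+|V|\le n$, and $(y,U,V)$ is upheld by $\preceq$ but by no input. ∎

**Proposition 2.** *The lowest rank $M$ of a basic output may be deleted.*

**Proof:** If $y\in M$, choose $i$ with $y\in\min(\preceq_i,X)$. Then $y\preceq_i x$ for all $x$. If $y\prec x$, then $x\notin M$, so $y\prec_i x$. Hence $i$ sponsors $y$, and no violation has root $y$. If $y\notin M$, then sponsorship of $y$, and the claims with root $y$ that $\preceq$ upholds, involve only alternatives outside $M$. ∎

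**Theorem 2.** *On a hereditary domain, the N$_{p,q}$ needed are those of circuit types, and a circuit of type $(p,q)$ rules out universal axiomatisations in $p+q$ variables.*

**Proof:** Every TeamQueue outcome satisfies every N$_{p,q}$. If $\preceq$ is not an outcome, then by Theorem 1 it upholds a claim that no input upholds. Weaken this claim for as long as it remains upheld by no input. The process ends at a circuit, which $\preceq$ still upholds. So the postulates of circuit types suffice.

For necessity, let $(y,U,V)$ be a circuit of type $(p,q)$. For $x\in U\cup V$, let $i(x)$ be an input upholding the weakening at $x$. Since it does not uphold the circuit:

> (∗) Input $i(x)$ meets every requirement of the circuit except the one on $x$. It has $x\prec_{i(x)}y$ if $x\in U$, and $x\sim_{i(x)}y$ if $x\in V$.

Restrict the profile to $Y=\{y\}\cup U\cup V$. The restriction belongs to $\mathcal D$. Let $\preceq$ have lowest rank $\{y\}\cup U$, followed by $V$ in the order $\preceq_1$. We show that the circuit is the only claim upheld by $\preceq$ and by no input.

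Each $v\in V$ is sponsored by input $1$. Each $u\in U$ is sponsored by $i(u)$, since by (∗) it is that input's unique minimum in $Y$. Any remaining claim upheld by $\preceq$ has the form $(y,U',V')$ with $V'\subseteq V$. If some $v\in V$ is missing from $V'$, then $i(v)$ upholds it. If $V'=V$ and some $u\in U$ is missing from $U'$, then $i(u)$ upholds it. Otherwise it is the circuit.

Thus $\preceq$ violates N$_{p,q}$ and no other postulate of the family, which proves (a).

By Theorem 1, the restriction of $\preceq$ to any proper non-empty subset of $Y$ is a TeamQueue outcome of the restricted profile, which lies in $\mathcal D$. An assignment to at most $p+q$ variables takes its values in such a subset. So any universal postulate in that many variables that holds of all outcomes on $\mathcal D$ also holds of the non-outcome $\preceq$. This proves (b). ∎

**Corollary 1.** *The circuit types on $\mathcal D(n,k)$ are those with $1\le p+q\le\min(n,k-1)$.*

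**Proof:** By (∗), the map $x\mapsto i(x)$ is injective, so $p+q\le n$. If $p+q=1$, then $p+q\le k-1$ trivially.

Otherwise, take any distinct $x,x'\in U\cup V$. By (∗), inputs $i(x)$ and $i(x')$ disagree on $\{x,y\}$ and on $\{x',y\}$. Exchanging the names if necessary, assume that $x\in U$ or $x'\in V$. Then $x\preceq_{i(x)}y\preceq_{i(x)}x'$, with at least one comparison strict, whereas $x'\preceq_{i(x')}y\preceq_{i(x')}x$. So the two inputs also disagree on $\{x,x'\}$. The $p+q+1$ alternatives of the circuit therefore lie in different blocks.

Conversely, let $1\le m=p+q\le\min(n,k-1)$ and $X=\{y,x_1,\dots,x_m\}$. Set
$$\preceq_i\;=\begin{cases}\langle\{x_i\},\{y\},X\setminus\{x_i,y\}\rangle&\text{if }i\le p,\\ \langle\{x_i,y\},X\setminus\{x_i,y\}\rangle&\text{if }p<i\le m,\end{cases}\tag{2}$$
omitting any empty rank. Let any further inputs be copies of the first. Singleton blocks place this profile in $\mathcal D(n,k)$, and $(y,\{x_1,\dots,x_p\},\{x_{p+1},\dots,x_m\})$ is a circuit. Both assertions now follow from Theorem 2. ∎

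**Proposition 3.** *For $p+q=n$, N$_{p,q}$ is needed for basic combinations of $n$ admissible contractions.*

**Proof:** Choose distinct worlds $c,y,x_1,\dots,x_n$, and let $Z\ne\emptyset$ contain all the others. Take the prior $\langle Z,\{c\},\{y\},\{x_1,\dots,x_n\}\rangle$, and let the models of $\neg A_i$ be $c$ and $x_i$. Let input $i$ have lowest rank $Z\cup\{c\}$, followed by the $i$th ordering in (2).

This is the lowest rank that HI requires. The only changes from the prior promote $c$ and $x_i$ relative to $A_i$-worlds, and $c$ remains strictly below $x_i$. So each input is admissible.

For the output, place $Z\cup\{c\}$ below the tpo built in the proof of Theorem 2 from the circuit of (2). It is basic, and by Proposition 2 it violates only N$_{p,q}$. ∎

**Theorem 3.** *Unanimity suffices iff all alternatives have champions; for two inputs, iff the inputs are $S$-variants.*

**Proof:** Under unanimity, each comparison $y\preceq x$ or $y\prec x$ holds in some input, and hence in any champion of $y$. So champions are sponsors, and Theorem 1 applies.

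Conversely, suppose that unanimity suffices, and fix $y$. Let $s(x)=1$ if $y\prec_j x$ for some $j$, let $s(x)=-1$ if $x\prec_j y$ for all $j$, and let $s(x)=0$ otherwise. Define $\preceq$ by increasing $s$, with all alternatives of value $0$ tied, and with each of the other two classes ordered by one fixed input.

If $x\preceq_j z$ for all $j$, then $s(x)\le s(z)$, and so $x\preceq z$. If $x\prec_j z$ for all $j$, then in addition $s(z)=0$ forces $s(x)=-1$, and so $x\prec z$. Hence $\preceq$ satisfies unanimity, and $y$ has a sponsor $i$.

Now $s(y)=0$. So $y\preceq_j x$ implies $y\preceq x$ and thus $y\preceq_i x$. Likewise $y\prec_j x$ implies $y\prec x$ and thus $y\prec_i x$. Therefore $i$ is a champion of $y$.

Finally, take two inputs. If $i$ champions both $x$ and $y$, then $x\preceq_j y$ implies $x\preceq_i y$, and $y\prec_j x$ implies $y\prec_i x$. So the inputs agree within any set of alternatives with a common champion. If all alternatives have champions, the inputs are therefore $S$-variants, where $S$ is the set championed by input $1$. Conversely, unanimity suffices for $S$-variants by Corollary 1. ∎

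**Theorem 4.** *On finite sets, (a) the bounds fail to suffice for two inputs iff conditions 1–3 can be met, and (b) their sufficiency is coNP-complete in general.*

**Proof:** *Part (a), from failure to the conditions.* Let $\preceq$ satisfy the bounds, and let $y$ have no sponsor. Then $y$ has a weak sponsor $i$ and a strict sponsor $j\ne i$.

As $i$ is not a strict sponsor, some $z$ has $y\prec z$ and $y\sim_i z$. Then $y\prec_j z$, giving 1. As $j$ is not a weak sponsor, some $x$ has $y\preceq x$ and $x\prec_j y$. Then $y\preceq_i x$, giving 2.

Suppose that $y\prec_i w$ and $y\sim_j w$. WPU gives $y\preceq w$, and strict sponsorship by $j$ excludes $y\prec w$. So $w\sim y\preceq x$. But $y\prec_i w$ and $x\prec_j w$, so $w$ has no weak sponsor. This contradiction gives 3.

*Part (a), from the conditions to failure.* Choose $x$ to be $\preceq_j$-maximal among the witnesses to 2, and put $R=\{w:y\preceq_i w\}$. Build $\preceq$ from four successive segments:

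- $X\setminus R$, ordered by $\preceq_i$;
- $\{w\in R:w\prec_j x\}$, ordered by $\preceq_j$;
- the single rank $T=\{w\in R:x\preceq_j w\preceq_j y\}$;
- $\{w\in R:y\prec_j w\}$, ordered by $\preceq_j$.

Input $i$ sponsors the members of the first segment. Input $j$ sponsors those of the second and fourth, and every $w\in T$ with $w\sim_j x$.

Any other $w\in T$ has $w\sim_j y$ by the choice of $x$, and hence $w\sim_i y$ by 3. It therefore has $i$ as a weak sponsor and $j$ as a strict sponsor. So the bounds hold.

However, $i$ does not sponsor $y$, since $y\prec z$ and $y\sim_i z$. Nor does $j$, since $y\sim x$ and $x\prec_j y$.

*Part (b).* A tpo in which all alternatives have weak and strict sponsors, but one has no sponsor, certifies failure and can be checked in polynomial time. So the problem is in coNP.

For hardness, take a CNF formula $\varphi$ with at least one variable and one clause. Let $X$ be the disjoint union of the set $\Lambda$ of literals over its variables, the set $Z$ of its clauses, and $\{v\}$. The inputs are listed below, where dots stand for the remaining alternatives in any order *without ties*.

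- $\gamma_v=\langle\{v\},\dots\rangle$, and $\gamma_\ell=\langle\{\ell\},\{v\},\dots\rangle$ for each $\ell\in\Lambda$.
- $\alpha_p=\langle\{p,\neg p\},Z,\{v\},\dots\rangle$ for each variable $p$.
- $\beta_{G,z}=\langle G,\{z,v\},\dots\rangle$ for each $z\in Z$ and each $G$ that is either a pair $\{p,\neg p\}$ or the singleton of a literal of $z$.

The profile has polynomial size. Whatever the output, each $w\in\Lambda\cup\{v\}$ is sponsored by $\gamma_w$. Note also that only the inputs $\alpha_p$ place a clause strictly below $v$. We show that the bounds fail to suffice iff $\varphi$ is satisfiable.

Suppose that $F$ is the set of true literals of a satisfying assignment. Take the output $\langle F,\;Z\cup(\Lambda\setminus F),\;\{v\}\rangle$. A clause $z$ has the weak sponsor $\beta_{\{\ell\},z}$, for any true literal $\ell$ of $z$, and has each $\alpha_p$ as a strict sponsor. So the bounds hold. Since $z\prec v$, a sponsor of $z$ would have to be some $\alpha_p$. But $\alpha_p$ places a false literal strictly below $z$, while the output ties the two. So $z$ has no sponsor.

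Conversely, suppose that $\preceq$ satisfies the bounds but is not an outcome. Then some clause $z$ has no sponsor.

First, $z\prec v$. To see this, take a weak sponsor of $z$. If it is $\alpha_p$, replace it with $\beta_{\{p,\neg p\},z}$, which has the same alternatives strictly below $z$. We now have a weak sponsor in which the rank of $z$ is $\{z\}$ or $\{z,v\}$. If $v\preceq z$, it would also be a strict sponsor.

Second, all clauses are tied. Any clause $z'\prec v$ has some $\alpha_p$ as its strict sponsor, so every clause is weakly below $z'$ in the output. Applied to $z$, this shows that every clause is strictly below $v$. It therefore applies to every clause.

Now put $F=\{\ell\in\Lambda:\ell\prec z\}$. If $F$ contained both $p$ and $\neg p$, then $\alpha_p$ would sponsor $z$. So $F$ is consistent.

Take any clause $z'$ and a weak sponsor of it. Everything that this input places strictly below $z'$ is strictly below $z$ in the output. That set therefore contains neither $v$ nor a complementary pair. The input must then be $\beta_{\{\ell\},z'}$, for a literal $\ell$ of $z'$ that belongs to $F$. So $F$ meets every clause, and $\varphi$ is satisfiable. ∎

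**Theorem 5.** *A representation of all histories by minima (a) exists iff HI and TRI hold (b) and, given DP, iff HI, LB and UB hold (c). Rational ranks suffice for countable $L$.*

**Proof:** For given $h$ and $A$, the indices $0,1,2$ refer to $\Psi_{h\div A}$, $\Psi_h$ and $\Psi_{h*\neg A}$ respectively. Consistency and the AGM postulates give $[\Psi*\top]=[\Psi]$ for each state.

*From (a) to (b) and (c).* For $B\in L^+$, let $J=\{i\in\{1,2\}:\kappa_i(B)=\kappa_0(B)\}$, which is non-empty. By (1), $D\in K_0(B)$ iff $\kappa_0(B)<\kappa_i(B\wedge\neg D)$ for both $i$. This inequality is automatic for $i\notin J$, and for $i\in J$ it says that $D\in K_i(B)$. Hence $K_0(B)=\bigcap_{i\in J}K_i(B)$, which is TRI. For $B=\top$ we have $J=\{1,2\}$, which gives HI. TRI implies LB and UB.

For the converses, we first find sponsors, then obtain a scale for each contraction, and finally join the scales.

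*Step 1: sponsors.* We show that, under (b), or under (c) and DP, each $B\in L^+$ has a sponsor for the output $\preceq_0$ and the inputs $\preceq_1,\preceq_2$. If not, there are $D_1,D_2\in L^+$ such that, for both $i$:

> (†) $B\preceq_0D_i$. Moreover, either $D_i\prec_iB$, or else both $B\prec_0D_i$ and $D_i\preceq_iB$.

Assume (b), and let $E=B\vee D_1\vee D_2$. By G2, $B\sim_0E$, so $\neg B\notin K_0(E)$ by G3. TRI supplies an $i$ with $K_0(E)\subseteq K_i(E)$ and $\neg B\notin K_i(E)$. Then $B\preceq_iE\preceq_iD_i$. If $B\prec_0D_i$, then $\neg D_i\in K_0(E)\subseteq K_i(E)$, so $B\preceq_iE\prec_iD_i$. This contradicts (†).

Assume instead (c) and DP. Let $Y$ be the finite set of consistent conjunctions $\pm A\wedge\pm B\wedge\pm D_1\wedge\pm D_2$. For $x,y\in Y$ and $k=0,1,2$, we have $x\prec_k y$ iff $\neg y\in K_k(x\vee y)$. So LB and UB give SPU and WPU on $Y$. By DP, the two inputs restricted to $Y$ are $S$-variants, where $S$ consists of the members entailing $A$. By Corollary 1 and Theorem 1, each member of $Y$ has a sponsor in the restriction to $Y$.

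Let $y$ be $\preceq_0$-least among the members of $Y$ entailing $B$, and let $i$ sponsor it there. Let $x$ be $\preceq_i$-least among the members entailing $D_i$. By G1 and G2,
$$y\sim_0B\preceq_0D_i\preceq_0x,\qquad\text{and hence}\qquad B\preceq_iy\preceq_ix\sim_iD_i.$$
If $B\prec_0D_i$, then $y\prec_0x$, so $y\prec_ix$ and $B\prec_iD_i$. Again (†) is contradicted.

*Step 2: one contraction.* By G3, the lowest rank of $\preceq_\Psi$ is $\{B\in L^+:\neg B\notin[\Psi]\}$. So HI makes $\preceq_0$ basic. Apply Theorem 1 and discard unused values. We obtain rankings $t_0,t_1,t_2$ for the three states, in one chain $C'$, with $t_0=\min(t_1,t_2)$.

*Step 3: all histories.* We use the standard fact that two chains whose orders agree on their intersection have a common linear extension. Indeed, a shortest cycle in the union of the two strict orders would alternate between them. It would then lie in the intersection, which is impossible. So the union is acyclic and extends to a linear order.

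Choose any ranking for the empty history, and let $C$ be its range. Well-order the pairs $(h,B)$ with $B\in L^+$ so that the length of $h$ never decreases. We process the pairs in turn, enlarging $C$ and taking unions at limit stages. When $(h,B)$ is reached, $\kappa_h$ is already defined. There are two cases.

- Suppose that $B$ has the syntactic form $\neg A$. Take $t_0,t_1,t_2$ and $C'$ from Step 2. As $t_1$ and $\kappa_h$ represent the same tpo, we can rename the elements of $C'$ so that $t_1=\kappa_h$ and $C\cap C'$ is the range of $\kappa_h$. The two orders agree there. Replace $C$ by a common linear extension, and put $\kappa_{h*\neg A}=t_2$ and $\kappa_{h\div A}=t_0$.
- Otherwise, let $\kappa_{h*B}$ be any ranking for $\Psi_{h*B}$ whose range meets $C$ only in $0$, and extend $C$ by that range in the same way.

Throughout, $0$ remains least and earlier comparisons are preserved. Each history receives its ranking exactly once, so (a) holds.

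If $L$ is countable, so is the final chain. It then embeds in the non-negative rationals with $0$ fixed. ∎

**Proposition 4.** *With two atoms, neither a well-ordered scale nor rankings depending only on states can always be had.*

**Proof:** Let states be tpos on four worlds $b,c,x,y$. Use lexicographic revision, which places all models of the input below the other worlds and preserves the order within both groups. Define contraction by the TeamQueue construction with $a(1)=\{1,2\}$ and $a(k)=\{2\}$ for $k>1$, where input $2$ is the revised tpo. The AGM revision postulates, DP and HI hold. So does TRI, which Booth and Chandler [2016, Proposition 4] prove for all TeamQueue combinators on finite sets.

Start from $\langle\{b,c\},\{x\},\{y\}\rangle$. Contracting by a sentence false exactly at $c$ and $y$ gives $\langle\{b,c\},\{y\},\{x\}\rangle$. Contracting next by a sentence false exactly at $c$ and $x$ restores the initial state. Alternate these two contractions indefinitely.

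In any representation as in Theorem 5(a), the ranks of the sentences describing the four worlds never increase along this sequence. At least one decreases at each step, since the tpo changes. So one of them decreases infinitely often, and $C$ is not well-ordered. Moreover, the ranking after two steps differs from the initial one, although the state is the same. ∎
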